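# Convex sets on which every polynomial variational inequality is solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a non-empty closed convex subset $K$ of a real Hilbert space is compact if and only if every variational inequality on $K$ whose operator is a continuous polynomial of degree at most two has a solution. Degree one is not enough: every non-compact bounded closed convex set contains a non-compact closed convex set on which all continuous affine variational inequalities are solvable. In $\ell_p$, with $1<p<\infty$, the operators of degree at most $d$ detect compactness exactly when $d\ge p$. We also determine the separable closed convex subsets of an arbitrary Banach space on which all polynomial variational inequalities are solvable.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space and $K$ is a non-empty closed convex subset of $X$. Given $\Phi:X\to X^*$, a point $x_0\in K$ solves the variational inequality for $\Phi$ if
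$$\sup_{y\in K}\langle \Phi(x_0),x_0-y\rangle\le 0. \tag{1}$$

Polynomials are always continuous. Thus a polynomial of degree at most $d$ is the sum of a constant and of maps $x\mapsto A_k(x,\dots,x)$, $1\le k\le d$, where $A_k$ is bounded, symmetric and $k$-linear. We say that $K$ has *property* $(V_d)$ if (1) is solvable for every polynomial $\Phi:X\to X^*$ of degree at most $d$.

By James' theorem ([8]), $(V_0)$ is equivalent to weak compactness. At the other extreme, if $K$ is norm compact, then (1) is solvable for every continuous $\Phi$ ([5], [7]). Ky Fan's minimax inequality ([5]) also provides a solution when $K$ is weakly compact and

$(a)$ all the functions $x\mapsto\langle\Phi(x),x-y\rangle$, with $y\in K$, are weakly lower semicontinuous on $K$.

Condition $(a)$ is the standing hypothesis of Ricceri's note [13], from which this work started. There, for a $C^{1,1}$ operator with $\Phi(0)\neq0$ on a small Hilbert ball, a point is found which solves both (1) and Minty's inequality.

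Without $(a)$, even affine inequalities may be unsolvable: Frasca and Villani ([6]) showed that the balls of an infinite-dimensional Hilbert space fail $(V_1)$. Ernst and Théra ([4]) proved that a bounded linear operator on a Hilbert space gives solvable inequalities on all bounded closed convex sets exactly when it is pseudomonotone in the sense of Brezis. The role of compactness for affine operators is also the subject of Saint Raymond's paper [14].

Ernst and Théra fix the operator and let the set vary. If instead the set is fixed, the closest results we know come from fixed point theory. By the theorems of Klee ([10]) and of Lin and Sternfeld ([11]), a non-compact closed convex set has a continuous, and even a Lipschitzian, self-map $f$ without fixed points. In a Hilbert space, (1) is then unsolvable for $\Phi(x)=x-f(x)$. These constructions do not produce polynomials.

So one is led to ask whether the Frasca–Villani theorem holds on every non-compact closed convex set and, if it does not, which degree is needed.

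We answer both questions. In a Hilbert space, $(V_1)$ does not imply compactness, while $(V_2)$ does (Theorem 2.5). In $\ell_p$, $1<p<\infty$, property $(V_d)$ implies compactness if and only if $d\ge p$ (Theorem 2.4). In any Banach space, a separable $K$ has all the properties $(V_d)$ only when Ky Fan's inequality applies to every polynomial operator (Theorem 2.3).

The principal step is Theorem 2.2, an existence theorem on a fixed non-compact set which assumes neither $(a)$ nor any kind of monotonicity. We follow the Galerkin solutions on the dilates $tK$, from $t=0$ to $t=1$. The boundary of $K$ is built from a Cantor set, in such a way that a connected family of solutions cannot carry mass to infinity.

## 2. RESULTS

We begin with a necessary condition.

**THEOREM 2.1.** - *Let $K$ be separable and have property $(V_d)$, with $d\ge2$. Then $K$ is weakly compact, and every real polynomial on $X$ of degree at most $d$ is weakly continuous on $K$.*

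PROOF. By $(V_0)$, the set $K$ is weakly compact. Being separable, it is weakly metrizable. Suppose that the conclusion fails, and let $k$ be the least degree of a real polynomial which is not weakly continuous on $K$. Then $2\le k\le d$. We shall find a curve in $K$ along which a polynomial jumps, and then force every solution of (1) onto that curve by an exact penalty.

*Step 1: the curve.* After a translation, there are a weakly null sequence $(z_n)$ in $K$ and a $k$-homogeneous polynomial $\pi(x)=A(x,\dots,x)$ with $\pi(z_n)\not\to0$. In particular, $0\in K$. Put $y_n=z_n/21$, so that $\sum a_ny_n\in K$ whenever $a_n\ge0$ and $\sum a_n\le21$. Passing to a subsequence and multiplying $\pi$ by a constant, we assume that $\pi(y_n)\to1$. By the Bessaga–Pełczyński selection principle ([1]), we also assume that $(y_n)$ is a basis of its closed span $Y$.

By the minimality of $k$, we have $A(w_1,\dots,w_j,y_n,\dots,y_n)\to0$ for fixed $w_1,\dots,w_j$, with $1\le j<k$. Passing recursively to a further subsequence, we can therefore bound by $10^{-k}/8$ all the numbers $|\pi(y_n)-1|$ and all the numbers $|A(y_{n_1},\dots,y_{n_k})|$ whose indices are not all equal. Hence
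$$\Big|\pi\Big(\sum a_ny_n\Big)-\sum a_n^k\Big|\le\frac{2^{-k}}8\qquad\text{if } a_n\ge0,\ \sum a_n\le5. \tag{2}$$

For $s,t\in\mathbf R$ and $n\ge9$, set
$$g(s)=\frac{s^2(1+s)^4}{(1+s^2)^4},\qquad a_n(t)=g(2^{n-9}t),\qquad \gamma(t)=\sum_{n\ge9}a_n(t)y_n .$$
We have $g(s)=w^2(1+w)^2/4$, where $w=2s/(1+s^2)\in[-1,1]$. Thus $0\le g(s)\le\min\{1,4s^2,4s^{-2}\}$, which gives
$$\sum a_n(t)\le\tfrac43+2+\tfrac43<5 .$$
Moreover, $g\ge1/2$ on $[1,2]$ and $g\le1/64$ on $]-\infty,0]$. So $\sum a_n(t)^k\ge2^{-k}$ if $0<t\le1$, whereas $\sum a_n(t)^k\le5\cdot64^{1-k}\le2^{-k}/3$ if $t\le0$. By (2),
$$\pi(\gamma(t))>2^{-k-1}\quad\text{if }0<t\le1,\qquad \pi(\gamma(t))<2^{-k-1}\quad\text{if }t\le0. \tag{3}$$

*Step 2: the operator.* Let $y_n^*\in X^*$ be biorthogonal to $(y_n)$. Since $K$ is separable, there is a sequence $(\psi_j)$ in the unit ball of $X^*$, vanishing on $Y$, such that every point of $K$ annihilated by all the $\psi_j$ lies in $Y$. Put $\xi_i(x)=y_i^*(x)-1$ for $1\le i\le8$, and
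$$\varphi_1(x)=c\Big(2^{-k-1}-\pi\Big(x-\sum_{i=1}^8y_i^*(x)y_i\Big)\Big),\qquad \varphi_i=c\,\xi_1\xi_{i-1}\quad(2\le i\le8),$$
where $c>0$ is so small that $|\varphi_i|\le1/2$ on $K$ for all $i$. Let $D_i=\xi_i-\varphi_i$ and $D=\sum_{i=1}^8|D_i|$. For $i\ge2$,
$$c^{1-i}\xi_i-\xi_1^i=c^{1-i}D_i+\xi_1\big(c^{2-i}\xi_{i-1}-\xi_1^{i-1}\big).$$
By induction, $|c^{1-i}\xi_i-\xi_1^i|$ is bounded on $K$ by a constant multiple of $D$.

For $n\ge9$, consider the expression
$$(1+s^2)^4y_n^*(x)-s^2(1+s)^4,\qquad s=2^{n-9}t .$$
Expand it in powers of $t$, and replace $t^i$ by $c^{1-i}\xi_i(x)$ for $1\le i\le8$. The result is a polynomial $E_n(x)$ of degree at most two. On $K$, it differs from the original expression, taken at $t=\xi_1(x)$, by at most a constant multiple of $D(x)$. Since $(1+s^2)^4\ge1$, there is $C_n>0$ such that, for $x\in K$ and $t=\xi_1(x)$,
$$E_n(x)\big(y_n^*(x)-a_n(t)\big)\ge\big(y_n^*(x)-a_n(t)\big)^2-C_nD(x). \tag{4}$$
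Choose $\varepsilon_n>0$ with $\sum\varepsilon_nC_n\le1/4$ and $\sum\varepsilon_n\|y_n^*\|\sup_{\|x\|\le1}|E_n(x)|<\infty$. Then
$$\Phi(x)=\sum_{i=1}^8D_i(x)y_i^*+\sum_{n\ge9}\varepsilon_nE_n(x)y_n^*+\sum_{j\ge1}2^{-j}\psi_j(x)\psi_j$$
is a polynomial of degree at most $k$.

*Step 3: there is no solution.* Let $x\in K$ and $t=\xi_1(x)$. The point
$$y=\sum_{i=1}^8\big(1-\operatorname{sgn}D_i(x)\big)y_i+\gamma(t)$$
lies in $K$. For $i\le8$, we have
$$D_i(x)\,y_i^*(x-y)=D_i(x)\big(D_i(x)+\varphi_i(x)+\operatorname{sgn}D_i(x)\big)\ge\tfrac12|D_i(x)|.$$
Together with (4), this gives
$$\langle\Phi(x),x-y\rangle\ge\tfrac14D(x)+\sum_{n\ge9}\varepsilon_n\big(y_n^*(x)-a_n(t)\big)^2+\sum_{j\ge1}2^{-j}\psi_j(x)^2 .$$
If $x$ solves (1), every term on the right vanishes. Then $x\in Y$ and $x-\sum_{i\le8}y_i^*(x)y_i=\gamma(t)$. The equation $D_1(x)=0$ now yields $|t|\le1/2$ and
$$t=c\big(2^{-k-1}-\pi(\gamma(t))\big),$$
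which is incompatible with (3). This contradicts $(V_d)$. △

We now construct the set for the main theorem. Fix $1<p<\infty$, and let $q$ be the conjugate exponent. Denote by $c_{00}$ the space of finitely supported sequences and by $(e_n)$ its canonical basis. Let $P_n$ and $Q_n$ be the coordinate projections onto the indices $<n$ and $\ge n$, respectively.

Fix $0<h\le1/(2q+5)$, and put $I=[1-h,1+h]$. Take a compact nowhere dense set $\Omega\subset I$ of positive measure, symmetric about $1$. Let $\mu$ be the normalized Lebesgue measure on $\Omega$, so that $\int\tau\,d\mu(\tau)=1$. Below, $C$ denotes constants depending only on $p$, $h$ and $\Omega$. For $s\in I$, set
$$\alpha(s)=\mu(\{\tau\le s\}),\qquad\beta(s)=\int_{\{\tau>s\}}\tau\,d\mu(\tau).$$
The function $\alpha$ is Lipschitzian and is constant on each interval which misses $\Omega$. Also, $|\beta(s)-\beta(s')|\le2|\alpha(s)-\alpha(s')|$. The pair $(\alpha,\beta)$ equals $(0,1)$ at $1-h$ and $(1,0)$ at $1+h$.

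For $a\in\mathbf R$ and $b\ge0$, define
$$\nu(a,b)=\int\max\{a,\tau b\}\,d\mu(\tau)=\max_{s\in I}\big(\alpha(s)a+\beta(s)b\big).$$
The last maximum is attained at the following point $s(a,b)$. If $b>0$, it is the point of $I$ nearest to $a/b$. If $b=0$, it is $1+h$ for $a>0$ and $1-h$ for $a\le0$. We need three inequalities:
$$\max\{a,b\}\le\nu(a,b)\le\max\{a/(1-h),b\}, \tag{5}$$
$$\beta(s(a,b))\,\nu(a,b)^{q+2}\le b^{q+2}, \tag{6}$$
$$\nu(a,b)\,|s(a,b)-s(a',b')|\le C\max\{|a-a'|,|b-b'|\}. \tag{7}$$

Inequality (5) holds because $\mu$ has mean $1$ and $\tau\ge1-h$ on $\Omega$.

Inequality (6) is clear if $s=s(a,b)$ is an endpoint of $I$. Otherwise $a=sb$, and we have $\nu(a,b)\le b(1+2h\alpha(s))$ and $\beta(s)\le1-(1-h)\alpha(s)$. Now use $1+z\le e^z$ and $2h(q+2)\le1-h$.

For (7), replace $a,a'$ by their positive parts, which changes neither $s$ nor $\nu$. On the non-negative quadrant, $s$ is bounded, positively homogeneous of degree zero, and Lipschitzian on the set $\max\{a,b\}=1$. Since $\nu(a,b)\le2\max\{a,b\}$, (7) follows.

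For $u\in c_{00}$, put $N_n(u)=0$ for $n$ beyond the support of $u$, and define backwards
$$N_n(u)=\nu(u_n,N_{n+1}(u)),\qquad N(u)=N_1(u).$$
This is the dynamic programming recursion of an optimal stopping problem. Iterating a two-dimensional norm is a known device, used for instance by Kalton ([9]) to renorm Orlicz spaces. What matters here is the choice of $\mu$.

The function $N$ is sublinear, $N_n=N\circ Q_n$, and (5) gives
$$\max_nu_n^+\le N(u)\le(1-h)^{-1}\max_nu_n^+ . \tag{8}$$
In particular, $|N_n(u)-N_n(v)|\le2\|u-v\|_q$. Our set is
$$K_*=\{x\in\ell_p:\ \langle u,x\rangle\le N(u)\ \text{ for all }u\in c_{00}\}.$$
If $\Delta=\{x:\ x_n\ge0,\ \sum x_n\le1\}$, then (8) implies
$$\Delta\subseteq K_*\subseteq(1-h)^{-1}\Delta\subseteq2\Delta. \tag{9}$$
So $K_*$ is bounded, closed, convex and non-compact.

Finally, for $u\in c_{00}$, set
$$s_n(u)=s(u_n,N_{n+1}(u)),\qquad c_n(u)=\prod_{j<n}\beta(s_j(u))\in[0,1],\qquad G(u)=\sum_nc_n(u)\alpha(s_n(u))e_n .$$
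Notice that $G(u)_n=0$ if $u_n\le0$, and that $G(\lambda u)=G(u)$ for $\lambda>0$.

**PROPOSITION 2.1.** - *For $u,v\in c_{00}$, the following hold.*

$(i)$ *$G(u)\in K_*$, $\langle u,G(u)\rangle=N(u)$ and $Q_nG(u)=c_n(u)G(Q_nu)$.*

$(ii)$ *$N(u)^{q+2}G(u)_n\le(2u_n^+)^{q+2}$.*

$(iii)$ *$N_n(u)|s_n(u)-s_n(v)|\le C\|u-v\|_q$.*

$(iv)$ *If $N(u)=N(v)=1$, $\delta>0$, and $u_n,v_n\le\delta$ for all $n$ outside a set $E$, then*
$$\|G(u)-G(v)\|_1\le5\sum_{n\in E}|\alpha(s_n(u))-\alpha(s_n(v))|+C\delta\big(\|u\|_q^q+\|v\|_q^q\big)\|u-v\|_q .$$

*In particular, $G$ is continuous on $\{N>0\}$, from the norm of $\ell_q$ to that of $\ell_1$.*

PROOF. Since $s_j(Q_nu)=1-h$ for $j<n$, we obtain the last identity in $(i)$, as well as
$$G(Q_nu)=\alpha(s_n(u))e_n+\beta(s_n(u))G(Q_{n+1}u). \tag{10}$$
Backward induction gives $\langle v,G(Q_nu)\rangle\le N_n(v)$, with equality for $v=u$. This proves $(i)$.

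By (6) and induction,
$$c_n(u)N(u)^{q+2}\le N_n(u)^{q+2}. \tag{11}$$
If $\alpha(s_n(u))>0$, then $u_n>(1-h)N_{n+1}(u)$, and so $N_n(u)\le2u_n$ by (5). This proves $(ii)$. Assertion $(iii)$ follows from (7).

For $(iv)$, put $d_n=|\alpha(s_n(u))-\alpha(s_n(v))|$. By (9) and (10),
$$\|G(Q_nu)-G(Q_nv)\|_1\le5d_n+\min\{\beta(s_n(u)),\beta(s_n(v))\}\,\|G(Q_{n+1}u)-G(Q_{n+1}v)\|_1 .$$
Therefore
$$\|G(u)-G(v)\|_1\le5\sum_n\min\{c_n(u),c_n(v)\}\,d_n .$$
Let $n\notin E$ and $d_n\ne0$. By symmetry, assume that $\alpha(s_n(u))>0$, so that $N_n(u)\le2u_n\le2\delta$. By (11) and $(iii)$,
$$c_n(u)d_n\le CN_n(u)^{q+1}\|u-v\|_q\le C\delta|u_n|^q\|u-v\|_q .$$
Summation proves $(iv)$. For the continuity, take $E=\emptyset$ and $\delta=1$. △

A *continuum* is a non-empty compact connected metric space. We shall use the following standard fact.

$(b)$ If $f$ is a real continuous function on a continuum $\Gamma$ and $f(\Gamma)\supseteq[a,b]$, with $a<b$, then $f$ maps some subcontinuum of $\Gamma$ onto $[a,b]$.

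Indeed, otherwise no component of the compact set $f^{-1}([a,b])$ meets both $f^{-1}(a)$ and $f^{-1}(b)$. That set then splits into two disjoint closed sets containing $f^{-1}(a)$ and $f^{-1}(b)$, respectively. Adjoining $\{f\le a\}$ to the first and $\{f\ge b\}$ to the second disconnects $\Gamma$.

The next proposition is the only place where we use that $\Omega$ is nowhere dense.

**PROPOSITION 2.2.** - *For all $L\ge1$ and $\eta>0$, there is $\varepsilon_0>0$ with the following property. Let $\Gamma$ be a continuum in $(c_{00},\|\cdot\|_q)$ such that, for all $v,w\in\Gamma$,*
$$N(v)=1,\qquad\|v\|_q\le L,\qquad\|v-w\|_q\le L\|G(v)-G(w)\|_1+\varepsilon_0 .$$
*Then $\operatorname{diam}\Gamma<\eta$.*

PROOF. Otherwise, for each $j$, some continuum $\Gamma_j$ of diameter at least $\eta$ satisfies these conditions with $\varepsilon_0=1/j$. Fix $0<\delta<\min\{\eta/2,1/4\}$ with $6C\delta L^{q+1}\le1/2$, where $C$ is the constant in Proposition 2.1$(iv)$. Pick $v^j\in\Gamma_j$. Applying $(b)$ to the distance from $v^j$, we may assume that this distance maps $\Gamma_j$ onto $[0,\delta]$.

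The sets $E_j=\{n:v^j_n>2\delta\}$ are non-empty by (8), and they have at most $(L/2\delta)^q$ elements. So we may assume that they all have the same cardinality $r$. For $v\in\Gamma_j$, we have $v_n>\delta$ on $E_j$ and $v_n\le3\delta$ off $E_j$.

Define $S_j:\Gamma_j\to I^r$ by $S_j(v)=(s_n(v))_{n\in E_j}$. By Proposition 2.1$(iii)$, these maps have a common Lipschitz constant. Put $\bar\alpha(a)=(\alpha(a_1),\dots,\alpha(a_r))$ for $a\in I^r$. By Proposition 2.1$(iv)$ and the choice of $\delta$,
$$\|v-w\|_q\le10L\,\|\bar\alpha(S_j(v))-\bar\alpha(S_j(w))\|_1+2/j\qquad(v,w\in\Gamma_j). \tag{12}$$

A subsequence of the continua $S_j(\Gamma_j)$ converges in the Hausdorff metric to a continuum $\Sigma\subseteq I^r$. Since $\operatorname{diam}\Gamma_j\ge\delta$, (12) shows that $\Sigma$ is not a singleton. By (12) and the common Lipschitz bound, there is $M$ such that $\|a-b\|_1\le M\|\bar\alpha(a)-\bar\alpha(b)\|_1$ for all $a,b\in\Sigma$. Thus $\bar\alpha$ is injective on $\Sigma$.

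On the other hand, for each $i$, a non-degenerate continuum in $I^r$ has a non-degenerate subcontinuum on which $\alpha(a_i)$ is constant. This is obvious if the coordinate $a_i$ is constant. If it is not, its range contains a non-degenerate closed interval which misses $\Omega$, and $(b)$ applies. Doing this for $i=1,\dots,r$ in turn, we find a non-degenerate subcontinuum of $\Sigma$ on which $\bar\alpha$ is constant, a contradiction. △

We recall Pełczyński's theorem ([12]): a real polynomial on $\ell_p$ of degree less than $p$ is weakly sequentially continuous. Let $B=\{x\in\ell_p:\|x\|_p\le2\}$.

**PROPOSITION 2.3.** - *Let $1\le d<p$, let $F:\ell_p\to\ell_q$ be a polynomial of degree at most $d$, and let $F_d$ be its $d$-homogeneous part. For all $n\ge1$ and $\varepsilon>0$, there is $n'>n$ such that*
$$\|F(x+y)-F(x)-F_d(y)\|_q\le\varepsilon,\qquad\|Q_{n'}F(x)\|_q\le\varepsilon,\qquad\|P_nF_d(y)\|_q\le\varepsilon$$
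*for all $x\in P_n(B)$ and $y\in Q_{n'}(B)$.*

PROOF. We check that each inequality holds for all large $n'$. For the second, use the compactness of $F(P_n(B))$. For the third, use the weak sequential continuity of the coordinates of $F_d$.

For the first, since $P_n(B)$ is compact and $F$ is Lipschitzian on bounded sets, it suffices to consider a fixed $x$. The polynomial $W(y)=F(x+y)-F(x)-F_d(y)$ has degree at most $d-1$ and vanishes at $0$. So $\langle W(y),z\rangle$ is a polynomial of degree at most $d$ on $\ell_p\times\ell_p$, a space isomorphic to $\ell_p$. Consequently, $\langle W(y_i),z_i\rangle\to0$ whenever $(y_i)$ is weakly null and $(z_i)$ is weakly convergent. By reflexivity, $\|W(y_i)\|_q\to0$ for each weakly null $(y_i)$, and the claim follows. △

We can now prove the main existence result.

**THEOREM 2.2.** - *The non-compact set $K_*\subset\ell_p$ has property $(V_d)$ for every $d<p$.*

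PROOF. We may take $d\ge1$. Suppose that (1) has no solution in $K_*$ for some polynomial $\Phi$ of degree at most $d$. Let $F$ be a positive multiple of $-\Phi$, so small that, on $B$, we have $\|F\|_q\le1$ and both $F$ and $F_d$ are Lipschitzian with constant $1$. We seek a contradiction by finding $x\in K_*$ such that $\langle F(x),y-x\rangle\le0$ for all $y\in K_*$.

*Step 1: continua of Galerkin solutions.* The coordinates of $F$ are weakly continuous on $K_*$. Hence the set
$$Z=\{x\in K_*:\ x_nF(x)_n\ge0\ \text{ for all }n\}$$
is weakly compact. If $x\in Z$ and all the coordinates of $F(x)$ were non-positive, we would have $\langle F(x),y\rangle\le0\le\langle F(x),x\rangle$ for $y\in K_*$, and $x$ would be a solution. By compactness, there are therefore $m_0$ and $\sigma>0$ such that $\max_{n<m_0}F(x)_n\ge\sigma$ on $Z$.

For $m\ge m_0$, put $K_m=K_*\cap P_m(\ell_p)$ and $u(x)=P_mF(x)$. The dependence of $u$ on $m$ is not displayed. By Proposition 2.1,
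$$T(t,x)=t\min\{1,N(u(x))/\sigma\}\,G(u(x))$$
is a continuous map from $[0,1]\times K_m$ into the finite-dimensional compact convex set $K_m$. For any such map, Browder's theorem ([2]; see also [15]) gives a continuum in $\{(t,x):T(t,x)=x\}$ which meets both $t=0$ and $t=1$. Let $\Gamma_m$ be its projection to $K_m$.

Each $x\in\Gamma_m$ belongs to $Z$, because $x_n>0$ forces $u(x)_n>0$. Thus
$$N(u(x))\ge\sigma\quad\text{and}\quad x=tG(u(x))\ \text{ for some }t\in[0,1]\qquad(x\in\Gamma_m). \tag{13}$$
The continuum $\Gamma_m$ contains $0$ and a point $x^m$ with $x^m=G(u(x^m))$.

Fix $\delta\in\,]0,1]$ with $(2/\sigma)^{q+2}\delta^2\le1/2$. Let $x\in\Gamma_m$, and let $R$ be the coordinate projection onto a set of indices $n$ for which $u(x)_n\le\delta$. By (13), Proposition 2.1$(ii)$ and $\|u(x)\|_q\le1$,
$$\|Rx\|_p\le\|Rx\|_1\le\tfrac12\|Ru(x)\|_q\le\tfrac12\|RF(x)\|_q . \tag{14}$$
Our goal is to show that (14) applies to one fixed tail of indices, for all $m$.

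The following choices are independent of $m$. Put $\delta_1=\delta^2/4$, $L=3/\delta^2$ and $\eta=\delta/4$, and take $\varepsilon_0$ from Proposition 2.2. Fix $\varepsilon>0$ with $20\varepsilon<\delta_1$ and $20L\varepsilon\le\varepsilon_0$, and an integer $r\ge2$ with $2^{2-r}\le\varepsilon$. Choose $n_0$ with $\|Q_{n_0}F(0)\|_q<\delta_1$. Define $n_0<n_1<\cdots$ by applying Proposition 2.3 repeatedly with this $\varepsilon$. For $j\ge r$, we call the set of integers in $[n_{j-r},n_{j+r}[$ a *window*, and we denote it by $W_j$.

*Step 2: a window without large coordinates decouples the tail.* Let $x\in\Gamma_m$ satisfy $u(x)_n\le\delta$ for all $n\in W_j$, and write $Q=Q_{n_j}$. We claim that
$$\|Qu(x)-P_mQF_d(Qx)\|_q\le10\varepsilon. \tag{15}$$

Let $R_i$ be the coordinate projection onto $[n_{j-i},n_{j+i}[$. For $0\le i<r$, put $x^-=P_{n_{j-i-1}}x$ and $x^+=Q_{n_{j+i+1}}x$, so that $x=x^-+R_{i+1}x+x^+$. By the choice of the sequence $(n_j)$,
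$$\begin{gathered}\|F(x)-F(x^-)-F_d(x^+)\|_q\le\|R_{i+1}x\|_p+\varepsilon,\\ \|Q_{n_{j-i}}F(x^-)\|_q\le\varepsilon,\qquad\|P_{n_{j+i}}F_d(x^+)\|_q\le\varepsilon.\end{gathered} \tag{16}$$
For $1\le i<r$, (14) and (16) give $\|R_ix\|_p\le\frac12\|R_{i+1}x\|_p+\frac32\varepsilon$. Hence
$$\|R_1x\|_p\le2^{2-r}+3\varepsilon\le4\varepsilon .$$
Now take $i=0$ in (16). We get $\|QF(x)-QF_d(x^+)\|_q\le6\varepsilon$, while $\|Qx-x^+\|_p\le4\varepsilon$. This proves (15).

*Step 3: a decoupled tail cannot move.* Say that a subcontinuum $\Gamma$ of $\Gamma_m$ *crosses at* $n$ if
$$\{|u(x)_n|:x\in\Gamma\}=[\delta_1,\delta].$$
We claim that, if $\Gamma$ crosses at an index $n$ to the right of a window $W_j$, then $u(x)_{n'}>\delta$ for some $x\in\Gamma$ and some $n'\in W_j$.

Assume the contrary. Then (15) holds throughout $\Gamma$. Let $x\in\Gamma$. If all the coordinates of $Qu(x)$ were at most $\delta$, then (14) and (15) would give
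$$\|Qu(x)\|_q\le\|Qx\|_p+10\varepsilon\le\tfrac12\|Qu(x)\|_q+10\varepsilon .$$
This is impossible, since $\|Qu(x)\|_q\ge\delta_1>20\varepsilon$. Hence $\lambda(x):=N(Qu(x))$ lies in $]\delta,2]$.

The vectors $v=Qu(x)/\lambda(x)$, with $x\in\Gamma$, form a continuum $\Gamma'$ on which $N(v)=1$ and $\|v\|_q\le1/\delta\le L$. On $\Gamma'$, the function $|v_n|$ takes a value at most $\delta_1/\delta=\delta/4$ and a value at least $\delta/2$. So $\operatorname{diam}\Gamma'\ge\eta$.

By (13) and Proposition 2.1$(i)$, $Qx$ is a multiple of $G(v)$ by a factor in $[0,1]$. Since $F_d$ is homogeneous, (15) shows that for each $v\in\Gamma'$ there is $\kappa_v\in[0,1/\delta]$ with
$$\|v-\kappa_vP_mQF_d(G(v))\|_q\le10\varepsilon/\delta .$$
Let $v,w\in\Gamma'$, labelled so that $\kappa_v=\theta\kappa_w$ with $\theta\in[0,1]$. Then
$$\|v-\theta w\|_q\le\delta^{-1}\big(\|G(v)-G(w)\|_1+20\varepsilon\big).$$
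Moreover, $1-\theta=N(v)-N(\theta w)\le2\|v-\theta w\|_q$. Therefore
$$\|v-w\|_q\le(1+2/\delta)\|v-\theta w\|_q\le L\|G(v)-G(w)\|_1+\varepsilon_0 .$$
Proposition 2.2 gives $\operatorname{diam}\Gamma'<\eta$. This contradiction proves the claim.

*Step 4: large coordinates stay in a bounded range of indices.* Fix an integer $k>\delta_1^{-q}$. No vector $u(x)$, with $x\in\Gamma_m$, has $k$ coordinates of modulus at least $\delta_1$. Fix $k^2$ pairwise disjoint windows and divide them, from left to right, into $k$ groups of $k$ windows. Let $n^*$ be an index to the right of all of them. We claim that
$$|u(x)_n|\le\delta\qquad(m\ge m_0,\ x\in\Gamma_m,\ n\ge n^*). \tag{17}$$

First, suppose that a subcontinuum $\Gamma$ of $\Gamma_m$ crosses at an index to the right of some group. Pick a point of $\Gamma$. At that point, all the coordinates of $u$ have modulus less than $\delta_1$ on at least one window of the group. By Step 3, one of these coordinates exceeds $\delta$ elsewhere on $\Gamma$. By $(b)$, a subcontinuum of $\Gamma$ crosses at an index belonging to that group.

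Now suppose that (17) fails for some $m,x,n$. Since $0\in\Gamma_m$ and $|u(0)_n|<\delta_1$, a subcontinuum of $\Gamma_m$ crosses at $n$. Apply the preceding paragraph to the $k$ groups, from right to left. We obtain $k$ nested continua which cross at $k$ distinct indices. At any point of the smallest one, all these $k$ coordinates of $u$ have modulus at least $\delta_1$, which is impossible. So (17) holds.

*Step 5: passage to the limit.* Along a subsequence, $(x^m)$ converges weakly to some $x\in K_*$. Let $\omega=\limsup\|x^m-x\|_p$ along this subsequence. For $n\ge n^*$, (14) and (17) give
$$\|Q_nx^m\|_p\le\tfrac12\|Q_nF(x)\|_q+\tfrac12\|x^m-x\|_p .$$
Since $P_nx^m\to P_nx$, it follows that $\omega\le\|Q_nx\|_p+\frac12\|Q_nF(x)\|_q+\frac12\omega$. Letting $n\to\infty$, we get $\omega=0$. Finally, for each $y\in K_*$, Proposition 2.1$(i)$ gives
$$\langle P_mF(x^m),y\rangle\le N(P_mF(x^m))=\langle P_mF(x^m),x^m\rangle .$$
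In the limit, $\langle F(x),y-x\rangle\le0$, the desired contradiction. △

The two theorems lead to the characterizations announced in the introduction.

**THEOREM 2.3.** - *For a separable non-empty closed convex subset $K$ of a Banach space $X$, the following are equivalent:*

$(i)$ *$K$ has property $(V_d)$ for every $d$;*

$(ii)$ *$K$ is weakly compact and every real polynomial on $X$ is weakly continuous on $K$;*

$(iii)$ *$K$ is weakly compact and every polynomial $\Phi:X\to X^*$ satisfies $(a)$.*

PROOF. Theorem 2.1 gives $(i)\Rightarrow(ii)$. Since $x\mapsto\langle\Phi(x),x-y\rangle$ is a real polynomial, $(ii)\Rightarrow(iii)$. Ky Fan's inequality, in the weak topology, gives $(iii)\Rightarrow(i)$. △

For background on condition $(ii)$, see [3]. For the last two theorems, notice that $(V_d)$ passes to continuous affine images. Indeed, let $K$ have $(V_d)$, and let $T$ be a continuous affine map with linear part $T_0$. Then $T(K)$ is weakly compact and convex. If $x_0$ solves the inequality for $T_0^*\circ\Phi\circ T$ on $K$, then $T(x_0)$ solves the one for $\Phi$ on $T(K)$.

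**THEOREM 2.4.** - *Let $1<p<\infty$, and let $d\ge0$ be an integer.*

$(i)$ *If $d\ge p$, a non-empty closed convex subset of $\ell_p$ has property $(V_d)$ if and only if it is compact.*

$(ii)$ *If $d<p$, every non-compact bounded closed convex subset of $\ell_p$ contains a non-compact closed convex set with property $(V_d)$.*

PROOF. Compact convex sets have $(V_d)$, and sets with $(V_d)$ are bounded. So it suffices to consider a bounded closed convex set $K$ which is not compact.

There is a sequence $(y_n)$ in $K$, weakly convergent to some $y\in K$, with $\inf\|y_n-y\|_p>0$. After passing to a subsequence, we can write $y_n-y=b_n+w_n$, where the $b_n$ have pairwise disjoint finite supports, $\inf\|b_n\|_p>0$ and $\sum\|w_n\|_p<\infty$.

Let $d\ge p$, so that $d\ge2$. Take unit vectors $f_n\in\ell_q$, with the same support as $b_n$, such that $\langle f_n,b_n\rangle=\|b_n\|_p$. Then $\sum|\langle f_n,x\rangle|^p\le\|x\|_p^p$. Hence
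$$\pi(x)=\sum_n\langle f_n,x-y\rangle^d$$
is a polynomial of degree $d$. It satisfies $\pi(y)=0$ and $\pi(y_n)-\|b_n\|_p^d\to0$, so it is not weakly continuous on $K$. By Theorem 2.1, $K$ fails $(V_d)$.

Let $d<p$. The affine map $T(x)=y+\frac12\sum x_n(y_n-y)$ is continuous on $\ell_p$. By (9), $T(K_*)$ is contained in $K$ and contains all the points $(y+y_n)/2$. So it is not compact. It has $(V_d)$ by Theorem 2.2. △

We conclude with the setting of [6] and [13].

**THEOREM 2.5.** - *Let $H$ be a real Hilbert space.*

$(i)$ *A non-empty closed convex set $K\subseteq H$ is compact if and only if (1) is solvable for every polynomial $\Phi:H\to H$ of degree at most two.*

$(ii)$ *Every non-compact bounded closed convex subset of $H$ contains a non-compact closed convex set on which (1) is solvable for every continuous affine $\Phi:H\to H$.*

PROOF. Only the "if" part of $(i)$ needs an argument. Let $K$ have $(V_2)$, let $(y_n)$ be a sequence in $K$, and let $P$ be the orthogonal projection onto its closed span. The separable set $P(K)$ has $(V_2)$ and contains all the $y_n$. By Theorem 2.1, $P(K)$ is weakly compact and $\|\cdot\|^2$ is weakly continuous on it. So $(y_n)$ has a norm convergent subsequence, and $K$ is compact.

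For $(ii)$, intersect the given set with the closed span of one of its separated sequences. This span is isometric to $\ell_2$, and Theorem 2.4$(ii)$ applies with $p=2$ and $d=1$. Property $(V_1)$ is preserved by the inclusion into $H$. △

The sets produced in Theorem 2.5$(ii)$ have empty interior. We do not know whether a closed convex set with non-empty interior in an infinite-dimensional Hilbert space can have property $(V_1)$.
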